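\documentclass[11pt,authoryear,3p]{elsarticle}
\usepackage{amssymb,amsthm,amsmath,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\begin{document}
\begin{frontmatter}
\title{Holding Back Arrivals in Dynamic Batching with Concave Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Services with economies of scale collect requests in a queue and process them in batches, trading waiting time against processing cost. When a batch is due, it seems natural to include the whole queue, and the offline optimum does so. We ask whether an online algorithm should ever leave waiting requests behind. We consider deterministic algorithms that minimize total waiting time plus processing cost, where the cost of a batch is a nondecreasing concave function of its size. We give an algorithm that sometimes holds back the newest requests and is $2$-competitive for every such function. This improves the ratio $3$ of Bhimaraju, Etesami, and Varshney and is optimal for the class. Holding back is necessary. For every such function that grows at most logarithmically and is not a fixed fee, the optimal ratio is exactly $2$, while the ratios of algorithms that always empty the queue are bounded away from $2$. We also obtain the ratio $2/\Gamma-1$ in terms of the curvature $\Gamma$ of the cost, and show that it is optimal to first order for power laws as $\Gamma\to1$. For the square-root cost, the optimal ratio lies between $1.662$ and $1.677$.
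\end{abstract}
\end{frontmatter}

\section{Introduction}

A provider that batches its requests makes two decisions: when to process a batch, and which of the waiting requests to put in it. In the dynamic batching model of \citet{BEV}, the provider pays for every batch and for every unit of time that a request waits. Their online algorithm, \textsc{WaitTillAlpha} (\textsc{WTA}), chooses the time with care and always processes the entire queue. We call such an algorithm \emph{exhaustive}.

There are good reasons to be exhaustive. An offline optimum empties the queue at every batch. A request that is left behind keeps waiting, and under economies of scale, adding it to the current batch never costs more than processing it alone. However, the model also allows the provider to process only the oldest requests. We ask whether this freedom has any value. Two examples illustrate the choice.

\subsection*{Pooled testing}
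Suppose that the cost of testing a pool grows logarithmically with its size. An old specimen is due to be tested, and another has just arrived. The laboratory can add the new specimen now at a small cost. It can also keep it for a later and possibly much larger pool, where it would be nearly free.

\subsection*{Shipping under a capped tariff}
Suppose that a carrier charges $3$ per parcel, with a cap of $10$ per shipment. A new parcel costs the full $3$ if it joins a small shipment today. It costs nothing if a large order arrives soon and the parcel travels with that order.

\medskip
In both examples, we show that an algorithm must sometimes leave the newcomer behind in order to attain the best competitive ratio. We also show how to decide when to do so, for every concave cost of the batch size.

\subsection{Other related work}

The closest work is that of \citet{BEV}, which extends the group-testing model of \citet{BV}. For monotone subadditive costs with curvature $\Gamma\in[\frac12,1]$, they prove that the optimal deterministic ratio lies between $1/\Gamma$ and $1+1/\Gamma\le3$. Their costs may depend on features of the requests, whereas ours depend only on the batch size. Our class contains the three costs used in their experiments. We know of no better deterministic bounds for this class.

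A fixed fee per batch gives the TCP acknowledgement problem, for which an exhaustive algorithm attains the optimal deterministic ratio $2$ \citep{DGS}. Our lower bounds use the device, from that work, of releasing new requests just after each batch. \citet{BPU} keep the fixed fee and generalize the waiting cost. \citet{CKU} obtain a constant ratio for joint replenishment with a concave cost of the weight of the item types ordered.

\citet{KN} compare exhaustive and general algorithms for size-dependent costs. They separate the two for a nonmonotone cost that vanishes on the multiples of a fixed integer. They also obtain the ratio $2$ for the cost of using vehicles of a fixed capacity. Neither cost is concave when the integer or the capacity exceeds one.

\citet{LRLT} obtain the ratio $2$ for subadditive costs when each batch pays only its \emph{longest} wait, and their algorithm is exhaustive. Our results show that charging every request for its wait changes the answer. Like them, we compare the online cost with offline optima of prefixes of the input, and our test \eqref{eq:T2} resembles one that they use to vet predictions. Such comparisons go back to the work functions of \citet{BLS}.

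\subsection{Contributions}
The following results concern deterministic algorithms and nondecreasing concave costs of the batch size.
\begin{itemize}
\item We give a $2$-competitive algorithm that runs in quadratic time (Theorem~\ref{thm:main}). It is optimal for every cost with $\Gamma=\frac12$ (Corollary~\ref{cor:main}).
\item We show that exhaustive algorithms cannot approach the ratio $2$ for any cost of at most logarithmic growth other than a fixed fee (Theorem~\ref{thm:exh}).
\item We show that \textsc{WTA} with a different threshold is $(2/\Gamma-1)$-competitive (Theorem~\ref{thm:wta}). A lower bound for power laws (Theorem~\ref{thm:power}) matches this to first order as $\Gamma\to1$. For the square-root cost, our bounds differ by less than $1\%$ (Corollary~\ref{cor:power}).
\end{itemize}

\subsection{Organization}
Sec.~\ref{sec:model} states the model, and Sec.~\ref{sec:offline} records what we need about the offline problem. Sec.~\ref{sec:online} contains the upper bounds and Sec.~\ref{sec:lower} the lower bounds. Sec.~\ref{sec:examples} works through numerical examples, and Sec.~\ref{sec:conclusion} concludes.

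\section{Model}
\label{sec:model}

Samples $1,\ldots,n$ arrive at times $0\le a_1\le\cdots\le a_n$. They are processed in batches at distinct times, and sample $i$ is processed at a time $d_i\ge a_i$. A batch of $k$ samples costs $g(k)$.

\begin{assumption}
\label{assm:g}
We have $g(0)=0$ and $g(1)>0$. The increments $g(k+1)-g(k)$ are nonnegative and nonincreasing in $k\ge0$.
\end{assumption}

Thus $g$ is subadditive and $g(k)/k$ is nonincreasing. Since $g$ is concave, $g(2)=g(1)$ holds only for a fixed fee. The \emph{curvature} of $g$ is
\[
\Gamma=\inf_{x,y\ge1}\frac{g(x+y)}{g(x)+g(y)}\in\left[\tfrac12,1\right],
\]
where $x$ and $y$ range over the integers. We keep the ordering rule of \citet{BEV}.

\begin{assumption}
\label{assm:order}
If $a_i\le a_j$, then $d_i\le d_j$. In particular, samples that arrive together are processed together.
\end{assumption}

A schedule with batch sizes $n_1,n_2,\ldots$ costs
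\[
J=\sum_{i=1}^n(d_i-a_i)+\sum_j g(n_j).
\]
We do not divide by $n$, as this has no effect on ratios. An online algorithm knows $g$ and sees the arrivals at time $t$ before it acts at time $t$. It knows nothing about later arrivals, including whether there are any. All algorithms in this paper are deterministic.

\begin{definition}
An online algorithm is \emph{$\rho$-competitive} if its cost is at most $\rho J^{\textsc{opt}}$ on every instance, where $J^{\textsc{opt}}$ is the least cost of a schedule. We write $\rho^*(g)$ for the infimum of the achievable values of $\rho$. An algorithm is \emph{exhaustive} if each of its batches contains all the samples waiting at that time.
\end{definition}

We use the following bounds \citep[Corollary~1 and Theorem~3]{BEV} as our baseline:
\begin{equation}
1/\Gamma\le\rho^*(g)\le1+1/\Gamma.
\label{eq:old}
\end{equation}

\section{The Offline Problem}
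\label{sec:offline}

Call $q$ a \emph{cut point} if $q\in\{0,n\}$ or $a_q<a_{q+1}$. By Assumption~\ref{assm:order}, each batch has the form $\{p+1,\ldots,e\}$ for cut points $p<e$. Processing it at time $t$ costs
\[
C(p,e,t)=g(e-p)+\sum_{i=p+1}^e(t-a_i).
\]
Offline, the best choice is $t=a_e$. Hence there is an optimal schedule that is exhaustive and ends at time $a_n$.

For a cut point $e$, let $D(e)$ be the optimal cost of the first $e$ samples. For cut points $q\le e$, define
\[
w_e(q,t)=D(q)+\sum_{i=q+1}^e(t-a_i),
\qquad
R_e(t)=\min_{q\le e}w_e(q,t).
\]
Here and below, $q$ ranges over cut points only. The quantity $w_e(q,t)$ is what an offline schedule has paid by time $t$ if it has processed the first $q$ samples optimally and is holding the next $e-q$.

The shortest path formulation of \citet[Theorem~1]{BEV} gives $D(0)=0$ and
\begin{equation}
D(e)=\min_{q<e}\{w_e(q,a_e)+g(e-q)\}.
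\label{eq:dp}
\end{equation}
These values can be computed online, and $D(n)=J^{\textsc{opt}}$. We will use two immediate consequences. For $q\le e$ and $t\ge a_e$,
\begin{equation}
R_e(t)\le D(e)\le w_e(q,t)+g(e-q).
\label{eq:sandwich}
\end{equation}

\section{Competitive Online Algorithms}
\label{sec:online}

Our algorithm \textsc{HoldBack} divides the queue into tentative batches, each with its own timer. It stores a list of \emph{checkpoints} $(p_j,t_j,Z_j)$ for $j=0,\ldots,r$, where $p_0<\cdots<p_r$. The first $p_0$ samples have been processed, and $p_r$ samples have arrived. For $j\ge1$, the plan is to process samples $p_{j-1}+1,\ldots,p_j$ by time $t_j$, and the cumulative budget is
\begin{equation}
Z_j=Z_{j-1}+C(p_{j-1},p_j,t_j).
\label{eq:budget}
\end{equation}

Suppose that samples $p_r+1,\ldots,e$ now arrive. The algorithm keeps an initial part of the list and merges the remaining tentative batches with the new samples. We call an index $j$ \emph{admissible} if
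\begin{align}
2D(e)&\ge Z_i+2g(e-p_i)&&\text{for all }0\le i\le j,\ \text{and}\label{eq:T1}\\
2R_e(t)&\ge Z_j+C(p_j,e,t)&&\text{for some }t\ge a_e.\label{eq:T2}
\end{align}
Condition \eqref{eq:T1} checks that each retained boundary leaves room to pay twice for processing the samples behind it. Condition \eqref{eq:T2} asks for a time at which the new budget is at most twice what any offline schedule has already paid. The procedure is given as Alg.~\ref{alg:hb}.

\begin{algorithm}[h]
\caption{\textsc{HoldBack}}
\label{alg:hb}
\textbf{Initialize:} the list contains only $(p_0,t_0,Z_0)=(0,0,0)$
\begin{algorithmic}[1]
\State At each time $T$:
\If{samples arrive at time $T$, the last one being $e$}
\State Compute $D(e)$ and find the largest admissible $j$
\State Let $t\ge T$ be the earliest time that satisfies \eqref{eq:T2}
\State Delete the checkpoints after $j$ and append $(e,t,Z_j+C(p_j,e,t))$
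\EndIf
\If{$t_j=T$ for some $j\ge1$}
\State For the largest such $j$, process samples $p_0+1,\ldots,p_j$ in one batch
\State Delete checkpoints $0,\ldots,j-1$ and renumber the rest from $0$
\EndIf
\end{algorithmic}
\end{algorithm}

The timers need not be increasing. When one expires, all older samples join its batch, and the samples after its checkpoint are held back.

\begin{theorem}
\label{thm:main}
For every $g$ satisfying Assumption~\ref{assm:g}, \textsc{HoldBack} is well defined and $2$-competitive. It uses $O(n^2)$ arithmetic operations and evaluations of $g$.
\end{theorem}

\begin{corollary}
\label{cor:main}
If $\Gamma=\frac12$, then $\rho^*(g)=2$. This holds whenever $g(k)=O(\log k)$, and in particular for $\log(1+k)$ and $\min\{3k,10\}$.
\end{corollary}
\begin{proof}
Combine Theorem~\ref{thm:main} with the lower bound in \eqref{eq:old}. If $\Gamma>\frac12$, then $g(2^i)\ge(2\Gamma)^ig(1)$, so $g$ is not $O(\log k)$.
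\end{proof}

The analysis maintains two invariants for each checkpoint $j$ in the list:
\begin{align}
2D(q)&\ge Z_j+2g(q-p_j)\quad\text{for all cut points }q\text{ with }p_j\le q\le p_r,\label{eq:I1}\\
2R_{p_j}(t_j)&\ge Z_j.\label{eq:I2}
\end{align}
The main difficulty is to show that the algorithm never gets stuck.

\begin{lemma}
\label{lem:key}
If \eqref{eq:I1} and \eqref{eq:I2} hold just before an arrival, then some index is admissible.
\end{lemma}

We prove Lemma~\ref{lem:key} in Sec.~\ref{sec:key}, after deducing the theorem from it.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The invariants hold initially and are preserved when checkpoints are deleted. At an arrival, Lemma~\ref{lem:key} supplies an admissible index. Condition \eqref{eq:T2} is a finite system of weak linear inequalities in $t$, so it has an earliest solution. For the retained checkpoints, \eqref{eq:T1} extends \eqref{eq:I1} to $q=e$. For the new checkpoint, \eqref{eq:T2} is \eqref{eq:I2}, and \eqref{eq:sandwich} then gives \eqref{eq:I1}. Batches end at cut points and occur at distinct times, so the schedule is valid.

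Next, the total cost of the processed samples is always at most $Z_0$. Indeed, when checkpoint $j$ is executed at time $T$, we have $T\le t_i$ for $1\le i\le j$. Subadditivity and \eqref{eq:budget} give
\[
C(p_0,p_j,T)\le\sum_{i=1}^jC(p_{i-1},p_i,t_i)=Z_j-Z_0.
\]
After the last arrival, the checkpoint with position $n$ is eventually executed. By \eqref{eq:I1}, its budget is at most $2D(n)=2J^{\textsc{opt}}$.

With prefix sums of the arrival times, computing $D(e)$ or testing one index takes $O(n)$ operations. We test indices from the end of the list, so each failed test deletes a checkpoint. At most $n$ checkpoints are appended, and hence there are at most $2n$ tests.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:key}}
\label{sec:key}

We will find two lower bounds on the cost of an offline schedule that holds $u$ samples. One is convex in $u$, and the other is its concave reflection through a point. The following lemma places a line below their maximum. The slope of that line determines the new timer.

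\begin{lemma}
\label{lem:reflect}
Let $G:[0,\infty)\to[0,\infty)$ be continuous, concave, and nondecreasing, with $G(0)=0$. Let $N>0$ and $A\ge0$, and put
\[
P(u)=A+G(N)-G(u),\qquad Q(u)=G(N-u).
\]
There is an $s\ge0$ such that the line
\[
\Lambda(u)=\tfrac12\big(A+G(N)+Ns\big)-us
\]
satisfies $\Lambda\le\max\{P,Q\}$ on $[0,N]$ and $\Lambda\le P$ on $[N,\infty)$.
\end{lemma}
\begin{proof}
The function $P$ is convex and $Q$ is concave. On $[0,N]$, we have $P(u)+Q(N-u)=A+G(N)$. The difference $Q-P$ is symmetric about $N/2$ and equals $-A$ at $0$.

Suppose that $Q(N/2)\le P(N/2)$. Let $s\ge0$ be the slope of a supporting line of $G$ at $N/2$. Since $P(N/2)\ge\frac12(A+G(N))$, for all $u\ge0$ we get
\[
P(u)\ge P(N/2)+(N/2-u)s\ge\Lambda(u).
\]

Otherwise, $P$ and $Q$ agree at some $x\in[0,N/2)$, and therefore also at $N-x$. The line through these two crossing points has slope $-s$, where
\[
s=\frac{G(N-x)-G(x)}{N-2x}\ge0.
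\]
Its value at $N/2$ is $\frac12(P(x)+Q(N-x))=\frac12(A+G(N))$, so this line is $\Lambda$. Concavity gives $Q\ge\Lambda$ on $[x,N-x]$, and convexity gives $P\ge\Lambda$ outside this interval.
\end{proof}

When we apply Lemma~\ref{lem:reflect}, functions on the integers are extended by linear interpolation.

Let $T=a_e$ be the current time, and let $q^*\le p_r$ attain the minimum in \eqref{eq:dp}. Let $j$ be the smallest index with $p_j\ge q^*$. For $i<j$, we have $p_i<q^*$, so \eqref{eq:I1} and subadditivity give
\[
2D(e)\ge2D(q^*)+2g(e-q^*)\ge Z_i+2g(e-p_i).
\]
Thus the inequality in \eqref{eq:T1} holds for every $i<j$. We will show that $j$ or $j-1$ is admissible.

Define
\[
m=e-p_j\ge1,\qquad B=\sum_{i=p_j+1}^e(T-a_i),\qquad\tau=\max\{t_j-T,0\}.
\]
If $j=0$, then $\tau=0$. If $j\ge1$, then the timer has not yet been executed, and $\tau=t_j-T$. For each $u$ such that $e-u$ is a cut point, put
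\[
v(u)=w_e(e-u,T)-Z_j/2.
\]
Then $v(0)=D(e)-Z_j/2$, and
\begin{equation}
R_e(T+s)=Z_j/2+\min_u\{v(u)+us\}.
\label{eq:Rv}
\end{equation}
Wherever $v$ is defined, it satisfies
\begin{align}
v(u)&\ge g(m-u)&&\text{for }1\le u\le m,\label{eq:a}\\
v(u)&\ge B-(u-m)\tau&&\text{for }u\ge m,\label{eq:b}\\
v(u)&\ge B-g(u-m)&&\text{for }u\ge m,\label{eq:c}\\
v(u)&\ge v(0)-g(u)&&\text{for }u\ge0.\label{eq:d}
\end{align}
Inequality \eqref{eq:a} follows from \eqref{eq:I1}, and \eqref{eq:b} follows from \eqref{eq:I2}. For \eqref{eq:c}, apply \eqref{eq:sandwich} to the first $p_j$ samples and use $D(p_j)\ge Z_j/2$. Inequality \eqref{eq:d} is \eqref{eq:sandwich} for the first $e$ samples, and it is an equality at $u=e-q^*$.

Write $y=p_j-q^*\ge0$. Using \eqref{eq:b} and \eqref{eq:c} at $u=e-q^*=m+y$, we obtain
\begin{equation}
v(0)\ge B+g(m+y)-\min\{y\tau,\,g(y)\}.
\label{eq:v0}
\end{equation}

\paragraph{Case 1: $v(0)\ge B+g(m)$}
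The inequality in \eqref{eq:T1} then holds for $i=j$ as well. Apply Lemma~\ref{lem:reflect} with $G=g$, $N=m$, and $A=B$. By \eqref{eq:d}, we have $v\ge P$ everywhere. By \eqref{eq:a} and the case assumption, we have $v\ge Q$ on $[0,m]$. Hence $v\ge\Lambda$, and \eqref{eq:Rv} gives
\[
2R_e(T+s)\ge Z_j+B+g(m)+ms=Z_j+C(p_j,e,T+s).
\]
So $j$ is admissible.

\paragraph{Case 2: $v(0)<B+g(m)$}
By \eqref{eq:v0}, this requires $\tau>0$, so $j\ge1$. Put $\ell=p_j-p_{j-1}$ and $N=m+\ell$. The choice of $j$ gives $0\le y<\ell$. By concavity,
\begin{align*}
g(m+y)-y\tau&\ge\min\{g(m),\,g(N)-\ell\tau\},\\
g(m+y)-g(y)&\ge g(N)-g(\ell).
\end{align*}
In view of \eqref{eq:v0} and the case assumption, the minimum in the first line cannot be $g(m)$. Therefore
\begin{equation}
g(N)-\ell\tau<g(m)
\qquad\text{and}\qquad
v(0)\ge B+g(N)-\min\{\ell\tau,g(\ell)\}.
\label{eq:blocked}
\end{equation}

We now absorb tentative batch $j$ into the parameters of Lemma~\ref{lem:reflect}. Let
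\[
K=\max\{\ell\tau,g(\ell)\},\qquad A=B+K-\ell\tau\ge0,
\]
and define $G(0)=0$ and $G(k)=g(k)+K-g(\ell)$ for integers $k\ge1$. Only the first increment of $g$ has changed, and it has not decreased. So $G$ is concave and nondecreasing, and $G\ge g$. Moreover,
\begin{equation}
A+G(N)=B+g(N)+2K-\ell\tau-g(\ell)\le v(0)+K,
\label{eq:AG}
\end{equation}
where the inequality uses \eqref{eq:blocked} and $\ell\tau+g(\ell)=K+\min\{\ell\tau,g(\ell)\}$.

Let $P$, $Q$, $s$, and $\Lambda$ be given by Lemma~\ref{lem:reflect}. We claim that $v+K\ge\Lambda$ wherever $v$ is defined. By \eqref{eq:d} and \eqref{eq:AG}, we have $v+K\ge P$ everywhere. This proves the claim for $u\ge N$. It also proves it for $u=0$, since $P(0)\ge Q(0)$.

For $1\le u\le m$, inequality \eqref{eq:a} and subadditivity give
\[
v(u)+K\ge g(m-u)+K\ge g(N-u)-g(\ell)+K=Q(u).
\]
Hence $v(u)+K\ge\max\{P(u),Q(u)\}\ge\Lambda(u)$.

For $m<u<N$, inequality \eqref{eq:b} bounds $v(u)+K$ below by the affine function $h(u)=B+K-(u-m)\tau$. It suffices to compare $h$ with $\Lambda$ at the two endpoints. At $N$, we have $h(N)=A=P(N)\ge\Lambda(N)$. At $m$, we have $h(m)=B+K\ge K=Q(m)$, and the first inequality in \eqref{eq:blocked} gives
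\[
P(m)=B+K-\ell\tau+g(N)-g(m)<h(m).
\]
Thus $h(m)\ge\Lambda(m)$, and the claim follows.

Finally, \eqref{eq:Rv}, the claim, and the equality in \eqref{eq:AG} give
\begin{align*}
2R_e(T+s)&\ge Z_j-2K+A+G(N)+Ns\\
&=Z_j-\ell\tau-g(\ell)+B+g(N)+Ns\\
&=Z_{j-1}+C(p_{j-1},e,T+s).
\end{align*}
The last step uses \eqref{eq:budget} with $t_j=T+\tau$. So $j-1$ is admissible, which completes the proof.\hfill$\square$

\subsection{Weak economies of scale}

When $\Gamma$ is close to $1$, little is gained by waiting, and ratios below $2$ are possible. If $\Gamma=1$, then $g$ is linear and processing on arrival is optimal. For $\alpha>0$, the algorithm \textsc{WTA}$(\alpha)$ empties the queue when the total waiting time of the $k$ samples in it reaches $\alpha g(k)$. The upper bound in \eqref{eq:old} uses $\alpha=\Gamma$. For our costs, a threshold that decreases with $\Gamma$ gives a better bound.

\begin{theorem}
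\label{thm:wta}
Let $g$ satisfy Assumption~\ref{assm:g}.
\begin{enumerate}
\item[(i)] If $\Gamma<1$, then \textsc{WTA}$(1-\Gamma)$ is $(2/\Gamma-1)$-competitive.
\item[(ii)] If $g(k)=\sqrt k$, then \textsc{WTA}$(3/8)$ is $1.677$-competitive.
\end{enumerate}
\end{theorem}
\begin{proof}
We adapt the amortization of \citet{BEV}, and also credit the optimum for the time its older samples spend waiting. Fix an optimal schedule that is exhaustive and ends at $a_n$. We use the potential $c\,g(y)$, where $y$ is its queue length and $c>0$ is a constant.

Consider a batch of \textsc{WTA} of size $\ell$. Its \emph{phase} runs from just after the preceding batch, or from the start, up to and including its own processing time. The batch costs $(1+\alpha)g(\ell)$. We will show, for a constant $\gamma>0$, that the optimum's cost in the phase plus the change in potential is at least $\gamma g(\ell)$. The potential starts and ends at zero, so this gives the ratio $(1+\alpha)/\gamma$.

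Let the optimum hold $y$ samples at the start of the phase. The $\ell$ new samples wait $\alpha g(\ell)$ in total under \textsc{WTA}, so the phase lasts at least $\alpha g(\ell)/\ell$. If the optimum processes nothing in the phase, it suffices that
\begin{equation}
\alpha(1+y/\ell)g(\ell)+c\,g(y+\ell)-c\,g(y)\ge\gamma g(\ell).
\label{eq:w1}
\end{equation}
Otherwise, it processes the $y$ old samples and the first $x$ new ones, for some $0\le x\le\ell$, and pays at least $g(y+x)$ for this. It also pays $\omega_x$, the total waiting time of the last $\ell-x$ samples under \textsc{WTA}. It then suffices that
\begin{align}
g(y+x)&\ge c\,g(y)+\gamma g(x),\label{eq:w2}\\
\gamma g(x)+c\,g(\ell-x)+\omega_x&\ge\gamma g(\ell).\label{eq:w3}
\end{align}

For (i), take $c=\gamma=\Gamma$. Then \eqref{eq:w2} holds by the definition of $\Gamma$, and \eqref{eq:w3} holds by subadditivity. Since $(1+y/\ell)g(\ell)\ge g(y+\ell)$ and $\alpha+c=1$, the left side of \eqref{eq:w1} is at least $g(y+\ell)-\Gamma g(y)\ge\Gamma g(\ell)$.

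For (ii), take $c=4/7$ and $\gamma=0.82$, so that $(1+\alpha)/\gamma<1.677$. Since $c^2+\gamma^2<1$, the Cauchy--Schwarz inequality gives \eqref{eq:w2}. With $d=\sqrt{1+y/\ell}-\sqrt{y/\ell}$, inequality \eqref{eq:w1} becomes
\[
\psi(d):=\tfrac3{32}(d+1/d)^2+\tfrac47d\ge0.82.
\]
The function $\psi$ is convex for $d>0$. We have $\psi'(0.64)<0<\psi'(0.65)<0.011$ and $\psi(0.65)>0.8204$. Its minimum therefore exceeds $0.8204-0.00011>0.82$.

It remains to check \eqref{eq:w3}. When the batch has accumulated waiting time $\alpha z$, the queue holds at least $z^2$ samples. For $z>\sqrt x$, the last $\ell-x$ samples thus account for a fraction at least $1-x/z^2$ of the current waiting rate. Writing $\xi=\sqrt{x/\ell}$, we get
\[
\omega_x\ge\alpha\int_{\sqrt x}^{\sqrt\ell}\left(1-\frac{x}{z^2}\right)dz=\alpha\sqrt\ell\,(1-\xi)^2.
\]
Now \eqref{eq:w3} follows from
\[
c\sqrt{1-\xi^2}+\alpha(1-\xi)^2\ge(1-\xi)\big(c(1+\xi)+\alpha(1-\xi)\big)\ge(1-\xi)(c+\alpha)\ge\gamma(1-\xi).\qedhere
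\]
\end{proof}

\section{Lower Bounds for the Competitive Ratio}
\label{sec:lower}

We first show that the guarantee of Theorem~\ref{thm:main} cannot be obtained by choosing only the processing times.

\begin{theorem}
\label{thm:exh}
Let $g$ satisfy Assumption~\ref{assm:g}, with $g(2)>g(1)$ and $g(k)=O(\log k)$. There is an $\eta_0>0$, depending only on $g$, such that no exhaustive online algorithm is $(2+\eta_0)$-competitive.
\end{theorem}
\begin{proof}
Rescale time and cost so that $g(1)=1$, and write $g(2)=1+2\delta$ with $0<\delta\le\frac12$. Suppose that an exhaustive algorithm is $\rho$-competitive, where $\rho=2+\eta$ and $0\le\eta\le1$. We use at most two samples to put it at a disadvantage, and then amplify that disadvantage with large bursts.

Release one sample at time $0$. If it is not processed before time $1-\delta$, release a second sample at time $1-\delta$. Let $s$ be the time of the algorithm's first batch, and let $X_0$ be its cost through that time. We describe an offline schedule that holds one sample at time $s$ and has paid $H$ so far.
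\begin{itemize}
\item If $s<1-\delta$, then $X_0=1+s$. The offline schedule holds the only sample, so $H=s$.
\item Otherwise the algorithm, being exhaustive, processes both samples, and $X_0=2s+3\delta$. The offline schedule processes the first sample at time $0$ and holds the second, so $H=s+\delta$.
\end{itemize}
In both cases, $X_0\ge2H+\delta$. The input could stop here with optimal cost at most $2$, so $X_0\le6$ and $H\le3$. Hence
\begin{equation}
X_0-\rho H\ge\delta-3\eta.
\label{eq:deficit}
\end{equation}

Fix an integer $L\ge2$ and put $\kappa=1/(L-1)$. For $k=1,2,\ldots$, release a burst of $L^k$ samples just after the algorithm's preceding batch. Let $g_k=g(L^k)$, and let $W_k$ be the total waiting time of burst $k$. The algorithm's cost through burst $k$ is $X_k=X_{k-1}+g_k+W_k$.

The offline schedule continues by holding everything. After burst $k$ arrives, it holds at most $(1+\kappa)L^k$ samples. Choose the gaps before the bursts so small that they add at most $\epsilon$ to its total waiting cost. By the time the algorithm processes burst $k$, the offline schedule has paid at most
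\[
H_k=H+\epsilon+(1+\kappa)\sum_{i=1}^kW_i.
\]
If the input stops after burst $k$, the offline schedule can instead empty its queue when that burst arrives. Its total cost is then at most $H_{k-1}+(1+\kappa)g_k$.

Put $\Delta_k=X_k-\rho H_k$ and $\mu=\rho(1+\kappa)>2$. Competitiveness on the input that stops after burst $k$ gives
\begin{equation}
0\le W_k\le(\mu-1)g_k-\Delta_{k-1}.
\label{eq:Wk}
\end{equation}
Consequently,
\[
\Delta_k=\Delta_{k-1}+g_k-(\mu-1)W_k\ge\mu\Delta_{k-1}-\mu(\mu-2)g_k,
\]
and by induction
\[
\mu^{-k}\Delta_k\ge\Delta_0-(\mu-2)\sum_{i=1}^k\mu^{1-i}g_i.
\]
On the other hand, \eqref{eq:Wk} gives $\mu^{-k}\Delta_k\le(\mu-1)\mu^{-k}g_{k+1}$. This tends to zero because $g_k=O(k)$. Letting $k\to\infty$ and then $\epsilon\to0$, we obtain
\begin{equation}
X_0-\rho H\le(\mu-2)\sum_{i\ge1}\mu^{1-i}g(L^i).
\label{eq:amplify}
\end{equation}

Let $S=\sum_{i\ge1}2^{1-i}g(L^i)=O(\log L)$. Since $\mu-2\le\eta+3\kappa$, inequalities \eqref{eq:deficit} and \eqref{eq:amplify} give
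\[
\delta-3\eta\le(\eta+3\kappa)S.
\]
Choose $L$, depending only on $g$, so that $3\kappa S\le\delta/2$. Then $\eta\ge\delta/(6+2S)$, and any smaller positive number can serve as $\eta_0$.
\end{proof}

\begin{remark}
For $g(k)=\min\{k,2\}$, no exhaustive algorithm is $2.08$-competitive. Here $\delta=\frac12$. If $s>\frac32$ in the proof, let the offline schedule process both initial samples on arrival, so that $H=2$. With $\rho=2.08$, all cases then give $X_0-\rho H\ge4.5-2\rho=0.34$. The right side of \eqref{eq:amplify} tends to $2\rho(\rho-2)/(\rho-1)<0.31$ as $L\to\infty$, a contradiction.
\end{remark}

Our second lower bound applies whether or not the algorithm is exhaustive. It shows that little can be gained over Theorem~\ref{thm:wta} for the square-root cost or for nearly linear power laws.

\begin{theorem}
\label{thm:power}
Let $g(k)=k^\theta$ with $0<\theta<1$. For every $x\in(0,1)$,
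\[
\rho^*(g)\ge\min\left\{\frac{1-x}{x^\theta},\ \frac{(1-x)^\theta}{1-x^\theta}\right\}.
\]
\end{theorem}
\begin{proof}
Suppose that an algorithm is $\rho$-competitive for some $\rho$ below this minimum. Release bursts of sizes $n_1=1$ and $n_k=\lceil n_{k-1}/x\rceil$, each just after the preceding burst has been processed. By Assumption~\ref{assm:order}, each burst is processed in one batch. Let $S_k$ be the algorithm's total waiting cost for the first $k$ bursts, and let $F_k=\sum_{i\le k}n_i^\theta$.

Compare with the schedule that processes everything when burst $k$ arrives. We have $n_1+\cdots+n_i\le n_i/(1-x)$ for every $i$. Choose the gaps before the bursts so that they cost this schedule at most $1$ in total. Then
\[
F_k+S_k\le\rho\left(\frac{n_k^\theta}{(1-x)^\theta}+\frac{S_{k-1}}{1-x}+1\right).
\]
Put $\sigma_k=S_k/n_k^\theta\ge0$. The ratio $n_{k-1}/n_k$ is at most $x$ and tends to $x$, so $F_k/n_k^\theta\to1/(1-x^\theta)$. Dividing by $n_k^\theta$ gives
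\[
\sigma_k\le\frac{\rho x^\theta}{1-x}\,\sigma_{k-1}+\left(\frac{\rho}{(1-x)^\theta}-\frac1{1-x^\theta}\right)+o(1).
\]
The coefficient of $\sigma_{k-1}$ is less than $1$, and the term in parentheses is negative. So $\sigma_k$ eventually becomes negative, a contradiction.
\end{proof}

\begin{corollary}
\label{cor:power}
For $g(k)=\sqrt k$, we have $1.662\le\rho^*(g)\le1.677$. For $g(k)=k^\theta$, as $\theta\to1$,
\[
\rho^*(g)=1+2(1-\Gamma)+O\big((1-\Gamma)^2\big).
\]
\end{corollary}
\begin{proof}
The upper bounds follow from Theorem~\ref{thm:wta}. For the square root, take $x=0.22$ in Theorem~\ref{thm:power}. For the second statement, write $\theta=1-\epsilon$, so that $\Gamma=2^{-\epsilon}=1-\epsilon\ln2+O(\epsilon^2)$. With $x=\frac12-\epsilon$, the two terms in Theorem~\ref{thm:power} are
\[
1+(4-\ln2)\epsilon+O(\epsilon^2)\qquad\text{and}\qquad1+2\epsilon\ln2+O(\epsilon^2).
\]
The second is the smaller one for small $\epsilon$, and it gives the claim.
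\end{proof}

\section{Numerical Examples}
\label{sec:examples}

We trace \textsc{HoldBack} on two small instances with $g(k)=\min\{k,2\}$. In both, one sample arrives at time $0$ and creates the checkpoint $(1,1,2)$.

Suppose first that one more sample arrives at time $\frac34$. Then $D(2)=2$, and $j=1$ is admissible with $t=\frac74$. The algorithm processes the first sample at time $1$ and holds back the second until time $\frac74$.

Suppose instead that two samples arrive at time $\frac34$. Then $D(3)=\frac{11}4$, and \eqref{eq:T1} fails for $i=1$, so the first timer is cancelled. For $j=0$, condition \eqref{eq:T2} reads
\[
2\min\left\{3t-\tfrac32,\ 2t-\tfrac12,\ \tfrac{11}4\right\}\ge3t+\tfrac12.
\]
It holds for $t\in[\frac32,\frac53]$, and all three samples are processed at time $\frac32$.

Table~\ref{tab:bounds} lists our bounds for the three costs in the experiments of \citet{BEV}. All of its entries are proved bounds.

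\begin{table}[h]
\centering
\begin{tabular}{l|c|c|l}
\hline
$g(k)$ & $\rho^*(g)$ from \eqref{eq:old} & $\rho^*(g)$ here & Exhaustive algorithms\\
\hline
$\sqrt k$ & $[1.414,\,2.415]$ & $[1.662,\,1.677]$ & come within $1\%$ of optimal\\
$\log(1+k)$ & $[2,\,3]$ & $2$ & are bounded away from $2$\\
$\min\{3k,10\}$ & $[2,\,3]$ & $2$ & are bounded away from $2$\\
\hline
\end{tabular}
\caption{Optimal deterministic competitive ratios.}
\label{tab:bounds}
\end{table}

\section{Conclusions and Future Research Directions}
\label{sec:conclusion}

For nondecreasing concave costs of the batch size, we have shown that
\[
1/\Gamma\le\rho^*(g)\le\min\{2,\ 2/\Gamma-1\}.
\]
Thus no such cost has a larger optimal deterministic ratio than a fixed fee. For costs of at most logarithmic growth, the fixed fee is the only one for which an exhaustive algorithm can attain the optimal ratio. For all the others, an optimal online algorithm must sometimes leave samples behind, although the offline optimum never needs to.

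Several questions remain. We have not determined $\rho^*(g)$ exactly for any power law with $0<\theta<1$, or the best ratio of exhaustive algorithms over all concave costs. Lemma~\ref{lem:reflect} also relies on a symmetry that is lost when costs depend on the features of the samples. It would be interesting to know how much holding back can save in that setting.

\end{document}
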